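\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{mathrsfs,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem*{thm*}{Theorem}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TR}{TR}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\Xn}{X^{(n)}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Unbounded rational functions in GUE matrices]{Trace and norm of unbounded non-commutative rational functions in GUE matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A non-commutative rational function $r$ in independent $n\times n$ GUE matrices is known to converge in trace and in norm when its value $r(s)$ at free semi-circular elements is a bounded operator. We treat an arbitrary fixed $r\neq0$, for which $r(s)$ may be unbounded. We show that the normalized trace converges in probability whenever $r(s)$ is integrable, and that all normalized Schatten norms converge in probability to their free values, finite or not. If $r(s)$ is unbounded, the operator norm has, in probability, the exact order $n^{\kappa}$, where $\kappa$ is a rational number given by the tail of $r(s)$. The expected logarithm of the modulus of the determinant differs from its free prediction by a bounded amount.

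The main tool is an averaged local law for deformed linear pencils in GUE matrices. It has no logarithmic loss, it needs no stability assumption, and it is uniform in the coefficients and in the spectral parameter.
\end{abstract}

\maketitle

\section{Introduction}

Let $\Xn=(X_1^{(n)},\dots,X_m^{(n)})$ be independent $n\times n$ GUE matrices with entries of variance $1/n$, and let $s=(s_1,\dots,s_m)$ be free standard semi-circular elements, generating a tracial von Neumann algebra $(\mathcal M,\tau)$. Voiculescu \cite{Voi91} proved that the normalized trace $\tr_n p(\Xn)$ of a non-commutative polynomial converges to $\tau(p(s))$. Haagerup and Thorbj{\o}rnsen \cite{HT05} proved that $\|p(\Xn)\|\to\|p(s)\|$ almost surely. Yin \cite{Yin18} extended both statements to rational functions $r$, provided that $s$ lies in the domain of $r$, that is, all inverses in some expression for $r(s)$ exist as bounded operators.

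This assumption excludes $x_1^{-1}$, and every resolvent $(p-z)^{-1}$ with $z$ in the spectrum of $p(s)$. However, by the work of Mai, Speicher and Yin \cite{MSY23}, $r(s)$ always exists as an operator affiliated with $\mathcal M$. Collins, Mai, Miyagawa, Parraud and Yin \cite{CMMPY24} showed that $r(\Xn)$ is almost surely defined for large $n$, and that for self-adjoint $r$ its eigenvalue distribution converges weakly to the distribution of $r(s)$. Miyagawa \cite[Theorem 1.2]{Miy22} showed that $s$ lies in the domain of $r$ as soon as $r(s)$ is bounded.

What remains is to understand the trace and the norm when $r(s)$ is unbounded. Weak convergence does not decide this, since one singular value can change both of them; an example is given at the end of \cite{Yin18}. The poles of $r$ do have an effect for GUE matrices. The random variable $\tr_n (X_1^{(n)})^{-1}$ has a Cauchy limit \cite{AW15}, and $\tr_n(2-X_1^{(n)})^{-1}$ has no expectation although $(2-s_1)^{-1}$ is integrable. So one has to know precisely how close $\Xn$ comes to the poles.

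Sharp answers are known for special functions, such as the inverse of a Ginibre matrix \cite{Ede88}, of its shifts \cite{CES20} and, in the real case, of its powers \cite{HT20}. For shifted polynomials, lower bounds of the form $n^{-C}$ on the least singular value were proved by Cook, Guionnet and Husson \cite{CGH22}, by Han \cite{Han26a,Han26b}, and by Collins, Kitagawa, Miyagawa, Yuan and Zhong \cite{CKMYZ26}. These papers establish convergence to the Brown measure, for which the value of $C$ is irrelevant. For the trace of an inverse, the value of $C$ is decisive. In another direction, Erd\H{o}s, Kr\"uger and Nemish \cite{EKN20,EKN21} proved local laws for polynomials and rational functions. These require stability of the Dyson equation, and they lose a factor $n^{\eps}$.

We write $\sigma_1(a)\geqslant\dots\geqslant\sigma_n(a)$ for the singular values of a matrix $a$, and $\Delta$ for the Fuglede--Kadison determinant.

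\begin{defn}
An operator $a$ affiliated with $\mathcal M$ has \emph{tail exponent} $\kappa>0$ if $t^{1/\kappa}\,\tau(1_{(t,\infty)}(|a|))$ stays between two positive constants as $t\to\infty$. For random variables $Z_n$, we write $Z_n=O_{\PP}(b_n)$ if $\lim_{x\to\infty}\limsup_{n\to\infty}\PP(|Z_n|>xb_n)=0$.
\end{defn}

An operator with tail exponent $\kappa$ lies in $L^p(\mathcal M)$ exactly when $p\kappa<1$. Section 2 studies rational functions of $s$, Section 3 proves the local law, and Section 4 applies it to determinants. In the last section we obtain our main theorem.

\begin{thm*}
Let $r\neq0$ be a fixed non-commutative rational function.
\begin{enumerate}
\item For every $0<p<\infty$, we have $\tr_n|r(\Xn)|^p\to\tau(|r(s)|^p)\in(0,\infty]$ in probability. If $r(s)\in L^1(\mathcal M)$, then $\tr_n r(\Xn)\to\tau(r(s))$ in probability.
\item If $r(s)$ is unbounded, then it has a rational tail exponent $\kappa>1/2$, and there are random variables $Z_n=O_{\PP}(1)$ such that
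\[
Z_n^{-1}(n/k)^{\kappa}\leqslant\sigma_k(r(\Xn))\leqslant Z_n(n/k)^{\kappa}\qquad\text{for all }1\leqslant k\leqslant n/2.
\]
In particular, $n^{-\kappa}\|r(\Xn)\|$ and its reciprocal are $O_{\PP}(1)$. If $\kappa<1$, then
\[
\tr_n r(\Xn)=\tau(r(s))+O_{\PP}(n^{\kappa-1}).
\]
\item As $n\to\infty$, we have $\E\log|\det r(\Xn)|=n\log\Delta(r(s))+O(1)$.
\end{enumerate}
The implicit constants depend on $r$.
\end{thm*}

The upper bound on the norm comes from the estimates behind (3). If $r=uL^{-1}v$ with a linear pencil $L$, then $\det(1+r^*r/t^2)$ is a quotient of determinants of pencils. If each expected log-determinant is known up to a bounded error, then we control the largest singular value up to a bounded factor, whatever cancellations occur in $uL^{-1}v$. An error of order $\log n$ would not even give the exponent.

For this reason we need a local law without any loss, which is Theorem \ref{thm:local}. Its proof uses the method of characteristics, as in \cite{HL19,SW19}. The logarithm is removed by the observation that the covariance of the relevant martingale has bounded imaginary part, up to an error governed by the same local law for pencils of twice the size. Below the scale of the local law we split $L$ into irreducible blocks and use anti-concentration of polynomials, as in \cite{Han26a,Han26b}. To reach the exact scale, we move the matrices in a direction which is itself sampled from the resolvent.

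Applying (2) to an inverse gives the following.

\begin{cor}
Let $f\neq0$ be a fixed polynomial or rational function such that $f(s)$ has no bounded inverse. Then $\tau(1_{[0,t)}(|f(s)|))$ is of order $t^{\alpha}$ as $t\downarrow0$, for some rational $\alpha\in(0,2)$, and both $n^{1/\alpha}\sigma_n(f(\Xn))$ and its reciprocal are $O_{\PP}(1)$.
\end{cor}

Thus the Novikov--Shubin invariant $\alpha$ determines the order of the least singular value. A complex Ginibre matrix is the value of $c=(x_1+ix_2)/\sqrt2$ at $\Xn$, so rational functions in independent complex Ginibre matrices and their adjoints are included. For example, $\kappa=2/3$ for $(2-x_1)^{-1}$, $\kappa=3/4$ for $(1-c)^{-1}$, and $\kappa=(k+1)/2$ for $c^{-k}$ and for $(x_1\cdots x_k)^{-1}$.

\section{Rational functions of semi-circular elements and their tails}

We denote by $\mathscr R$ the free field over $\CC$ in $x_1,\dots,x_m$. For matrices, $\Tr$ is the unnormalized trace and $\|\cdot\|_p$ is the corresponding Schatten norm. On $M_d\otimes\mathcal M$, where $M_d=M_d(\CC)$, we put $\tau_d=\Tr\otimes\tau$, $\sE=\mathrm{id}\otimes\tau$ and $\log\Delta(a)=\tau_d(\log|a|)$. We identify $c\in M_d$ with $c\otimes1$, and we put $\HH_d=\{z\in M_d:\im z>0\}$.

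A \emph{pencil} of size $d$ is an expression $L=A_0+\sum_{j=1}^mA_jx_j$ with $A_j\in M_d$. It is \emph{full} if it is invertible over $\mathscr R$. The pencil $L^*$ has coefficients $A_j^*$, and
\[
\widehat L=\begin{pmatrix}0&L\\L^*&0\end{pmatrix}.
\]
For Hermitian $A_1,\dots,A_m$ we write $\eta(c)=\sum_{j=1}^mA_jcA_j$ and $Q(c)=\Tr(c\,\eta(c))$. We shall use the following known facts.

\begin{itemize}
\item[(F1)] Every $r\in\mathscr R$ equals $uL^{-1}v$ for a full pencil $L$, a scalar row $u$ and a scalar column $v$ \cite{CR99}. If $L$ is full, then $L(\Xn)$ is almost surely invertible for all large $n$ \cite{CMMPY24}.
\item[(F2)] Evaluation at $s$ embeds $\mathscr R$ into the algebra of operators affiliated with $\mathcal M$ \cite{MSY23}. Hence $L$ is full if and only if $L(s)$ is injective.
\item[(F3)] The affiliated operators $a$ with $\log^+|a|$ integrable form an algebra. On it, $\Delta$ is multiplicative, and the determinant of a block triangular operator is the product of the determinants of its diagonal blocks \cite{HS07}.
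\item[(F4)] Let $a=a^*$ be a $d\times d$ matrix over an algebra free from $s$, let $h=a+\sum_{j\geqslant1}A_j\otimes s_j$ with Hermitian $A_j$, and let $\gamma=\sE(h-z)^{-1}$ with $z\in\HH_d$. Then $\gamma=\sE(a-z-\eta(\gamma))^{-1}$; see \cite[Chapter 10]{MS17}. For $a=A_0\in M_d$ this is the Dyson equation
\begin{equation}\label{eq:dyson}
\gamma^{-1}=A_0-z-\eta(\gamma),
\end{equation}
which has only one solution in $\HH_d$ \cite{HRS07}.
\end{itemize}

By uniqueness, the solution of \eqref{eq:dyson} is a semialgebraic function of $A_0,\dots,A_m$ and $z$. In this case we also have the known formula (see \cite[Lemma 5.8]{CKMYZ26})
\begin{equation}\label{eq:action}
\log\Delta(h-z)=-\log|\det\gamma|+\tfrac12\re Q(\gamma).
\end{equation}
Indeed, both sides have differential $-\re\Tr(\gamma\,dz)$, and their difference vanishes at $i\infty$. Recall that a semialgebraic family of non-empty sets admits a semialgebraic choice function, and that a semialgebraic function of one variable has convergent Puiseux expansions at $0^+$ and at $+\infty$ \cite{BCR98}.

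Algebraicity of spectral distributions, and the resulting positivity of $\Delta$, are due to Shlyakhtenko and Skoufranis \cite{SS15}. We need a version which is uniform in the coefficients.

\begin{lem}\label{lem:plateau}
There are $c,C>0$, depending only on $d$ and $m$, with the following property. If $h$ is the value at $s$ of a self-adjoint pencil of size $d$ and $\tau_d((1+h^2)^{-1})\leqslant c$, then
\[
\log\Delta(h-i)-\log\Delta(h)\leqslant C\,\tau_d((1+h^2)^{-1}).
\]
In particular, $\Delta(L(s))>0$ for every full pencil $L$.
\end{lem}

\begin{proof}
The function $\nu_h(y)=\tau_d(y^2(y^2+h^2)^{-1})=y\,\partial_y\log\Delta(h-iy)$ is positive, increasing in $y$, and semialgebraic in $y$ and the coefficients. We claim that there is $c\in(0,1)$ such that $\nu_h(1)\leqslant c$ implies $\nu_h(c)\leqslant\nu_h(1)/2$.

Otherwise there is a semialgebraic family $h_\delta$, $0<\delta<1$, with $\nu_{h_\delta}(1)\leqslant\delta$ and $\nu_{h_\delta}(\delta)>\nu_{h_\delta}(1)/2$. Then $\nu_{h_\delta}(1)\sim a\delta^{\beta}$ with $a>0$ and $\beta\geqslant1$, so
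\[
I(\delta)=\log\Delta(h_\delta-i)-\log\Delta(h_\delta-i\delta)=\int_\delta^1\nu_{h_\delta}(y)\frac{dy}{y}
\]
is of order $\delta^\beta\log(1/\delta)$. But by \eqref{eq:action}, $I$ is the sum of a semialgebraic function and the logarithm of another one. So $I(\delta)$ is a multiple of $\log\delta$ plus a Puiseux series. Since $I(\delta)\to0$, the multiple is zero, and $I(\delta)$ is of the order of a pure power of $\delta$. This contradiction proves the claim.

If $\nu_h(1)\leqslant c$, we apply the claim to $h,h/c,h/c^2,\dots$ and get $\nu_h(c^k)\leqslant2^{-k}\nu_h(1)$. Hence $\int_0^1\nu_h(y)\,dy/y\leqslant2\log(1/c)\,\nu_h(1)$. For the last assertion, take for $h$ a large multiple of $\widehat L(s)$.
\end{proof}

The next lemma is due to Miyagawa; see the discussion in \cite[Section 1.3]{CKMYZ26}. We include a short proof along the lines of \cite{Miy22}.

\begin{lem}\label{lem:L2}
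If $r\in\mathscr R$ and $r(s)\in L^2(\mathcal M)$, then $r(s)$ is bounded.
\end{lem}

\begin{proof}
Identify $L^2=L^2(\mathcal M)$ with the full Fock space, and let $D_j$ be the right annihilation operators. They satisfy $(s_kD_j^*-D_j^*s_k)b=\delta_{jk}\tau(b)$ and $\tau(D_j^*b)=0$ for $b\in L^2$. Write $r=uL^{-1}v$. We show that the finite-dimensional space
\[
\mathcal V=\{uL(s)^{-1}w:w\in\CC^d\}\cap L^2
\]
is invariant under each $D_j$.

Let $\mathcal D$ be the space of all $b\in L^2$ for which $\zeta_b=(L(s)^*)^{-1}u^*b$ lies in $(L^2)^d$. For $a=uL(s)^{-1}w\in\mathcal V$ and $b\in\mathcal D$ we have $\tau(b^*a)=\tau(\zeta_b)^*w$. If $\tau(\zeta_b)=0$, then $L(s)^*D_j^*\zeta_b=u^*D_j^*b$. Thus $D_j^*b\in\mathcal D$, and $\zeta_{D_j^*b}=D_j^*\zeta_b$ has trace zero, which gives $\tau(b^*D_ja)=0$. Hence there is $w'\in\CC^d$ with $\tau(b^*D_ja)=\tau(\zeta_b)^*w'$ for all $b\in\mathcal D$. There are projections $e\uparrow1$ with $e\mathcal M\subseteq\mathcal D$, and for these we obtain $e(D_ja-uL(s)^{-1}w')=0$. So $D_ja\in\mathcal V$.

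Let $P_k$ be the projection onto the tensors of length at least $k$. Then $\|P_ka\|_2^2=\sum\|D_{j_1}\cdots D_{j_k}a\|_2^2$. By invariance, the norms of the restrictions $P_k|_{\mathcal V}$ are submultiplicative in $k$. They tend to zero because $\dim\mathcal V<\infty$, so they decay exponentially. By Bo\.zejko's inequality (see \cite[Lemma 3.5]{Miy22}), a tensor $a_k$ of length $k$ defines an operator of norm at most $(k+1)\|a_k\|_2$. So the expansion of $r(s)$ converges in operator norm.
\end{proof}

Now let $r=uL^{-1}v$ with $L$ of size $d$, and let $t>0$. Put $w=v\oplus u^*\in M_{2d\times2}(\CC)$, $Y_t=ww^*/t$ and $\theta_t(x)=x^2/(x^2+t^2)$. Then
\[
\mathbf r:=w^*\widehat L^{-1}w=\begin{pmatrix}0&r^*\\r&0\end{pmatrix}.
\]
Evaluate at $s$, or at a tuple of Hermitian matrices where $L$ is invertible. As $1-i\mathbf r/t$ is invertible, so is $\widehat L-iY_t$, and
\begin{equation}\label{eq:corner}
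t^{-1}w^*(\widehat L-iY_t)^{-1}w=\mathbf r(t-i\mathbf r)^{-1}=\begin{pmatrix}i\theta_t(|r|)&*\\ t\,r(t^2+r^*r)^{-1}&*\end{pmatrix}.
\end{equation}
If $Y_t$ is replaced by $Y_t+\eps$, the left side is a contraction, and it converges in measure to \eqref{eq:corner} as $\eps\downarrow0$. Hence the traces of its entries converge. The two Schur factorizations of $\left(\begin{smallmatrix}\widehat L&iw/t\\w^*&1\end{smallmatrix}\right)$ give, for matrices,
\begin{equation}\label{eq:quotient}
|\det(\widehat L-iY_t)|=|\det L|^2\det(1+r^*r/t^2).
\end{equation}
By (F3) and Lemma \ref{lem:plateau}, the same identity holds at $s$ with $\Delta$ in place of $|\det|$.

Finally, the identity $4\theta_{2t}-\theta_t=3\theta_t\theta_{2t}$ shows that on $[0,\infty)$, for every $\eps>0$,
\begin{equation}\label{eq:count}
1_{(t,\infty)}\leqslant2\theta_t,\qquad 3\cdot1_{(\eps t,\infty)}\geqslant4\theta_{2t}-(1+\eps^2)\theta_t.
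\end{equation}

\begin{lem}\label{lem:tail}
Suppose that $r(s)$ is unbounded, and put $\Theta(t)=\tau(\theta_t(|r(s)|))$. Then $\Theta(t)\sim at^{-1/\kappa}$ as $t\to\infty$, with $a>0$ and a rational $\kappa>1/2$, and $r(s)$ has tail exponent $\kappa$.
\end{lem}

\begin{proof}
By \eqref{eq:corner}, $\Theta$ is the limit of a semialgebraic family of functions, so it is semialgebraic. It is positive and tends to zero, hence $\Theta(t)\sim at^{-\beta}$ with a rational $\beta>0$. By Lemma \ref{lem:L2}, $t^2\Theta(t)\to\tau(|r(s)|^2)=\infty$, so $\beta<2$. Put $\kappa=1/\beta$ and use \eqref{eq:count} with $1+\eps^2<2^{2-\beta}$.
\end{proof}

We call a full pencil $L$ \emph{irreducible} if $\dim\sum_{j\geqslant0}A_jE>\dim E$ for all subspaces $0\neq E\neq\CC^d$. This means that $L$ cannot be made block triangular, with square diagonal blocks of smaller size, by multiplying it on both sides by invertible scalar matrices. So $L^*$ is irreducible if $L$ is, and every full pencil can be brought to a block triangular form with irreducible diagonal blocks.

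\begin{lem}\label{lem:irred}
If $L$ is irreducible, there is $c>0$ such that, for all unit vectors $\xi\in\CC^d$ and all $0<y\leqslant1$,
\[
L(s)^*L(s)+\xi\xi^*\geqslant c,\qquad Z_y:=\sE(L(s)^*L(s)+y^2)^{-1}\geqslant c\Tr Z_y.
\]
\end{lem}

\begin{proof}
Let $E\neq0$ be a subspace of $\CC^d$, let $W=\sum_{j\geqslant0}A_jE$, and let $R:E\otimes L^2\to W\otimes L^2$ be the restriction of $L(s)$. Suppose that $R$ is bounded below on $E'\otimes L^2$ for every proper subspace $E'\subset E$. We first show that both inequalities hold for $R$, with $\xi\in E$. Taking $E'=E\cap\xi^\perp$, we see that $R^*R+\xi\xi^*$ is invertible. By compactness, $R^*R+\xi\xi^*\geqslant c$ uniformly in $\xi$. Multiply by $(R^*R+y^2)^{-1}$ and take the trace. With $Z_y=\sE(R^*R+y^2)^{-1}$ this gives $c\Tr Z_y\leqslant d+\xi^*Z_y\xi$. Since $\xi^*Z_y\xi\geqslant(\|R\|^2+1)^{-1}$, we get $Z_y\geqslant c'\Tr Z_y$.

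By induction on $\dim E$, it now suffices to show that $R$ itself is bounded below if $E\neq\CC^d$. In this case $\dim W>\dim E$, so the projection $P$ onto $\ker R^*$ is not zero. Put $\Pi=\sE(P)$, and regard each $A_j$ as a map $E\to W$. Apply \eqref{eq:dyson} to $\left(\begin{smallmatrix}0&R\\R^*&0\end{smallmatrix}\right)$ at $z=iy$. The matrix $\rho=\im\gamma$ satisfies
\[
\rho\geqslant y^{-1}\Pi\oplus yZ_y,\qquad\eta(\rho)\leqslant-\im(\gamma^{-1})\leqslant\rho^{-1}.
\]
Therefore
\[
2c'\,\Tr(Z_y)\sum_{j\geqslant1}\Tr(\Pi A_jA_j^*)\leqslant\Tr(\rho\,\eta(\rho))\leqslant2d.
\]
The sum on the left is not zero. Otherwise $PA_j=0$ for $j\geqslant1$, then $PA_0=0$ because $PR=0$, and so $P=0$ by the definition of $W$. Thus $\Tr Z_y$ stays bounded as $y\downarrow0$. This means that $R$ is injective and that its left inverse $(R^*R)^{-1}R^*$ has entries in $L^2$. These entries are rational functions of $s$, so they are bounded by Lemma \ref{lem:L2}.
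\end{proof}

\section{A local law without logarithmic loss}

In this section $n$ and $m$ are fixed, and $C$ denotes a quantity which is at most $(2d)^{c}$ for some universal constant $c$. Let $W_1,\dots,W_m$ be independent Brownian motions in the $n\times n$ Hermitian matrices, normalized so that $W_j(1/n)$ is a GUE matrix. A \emph{model of size $d$} consists of Hermitian matrices $A_1,\dots,A_m\in M_d$ and $H_0\in M_d\otimes M_n$. We put
\[
H_t=H_0+\sum_jA_j\otimes W_j(t),\qquad h_t=H_0+\sqrt{nt}\sum_jA_j\otimes s_j,
\]
where $s$ is free from $M_n$. Let $\Tr_n=\mathrm{id}\otimes\Tr$ and $\Tr_d=\Tr\otimes\mathrm{id}$ be the two partial traces. For $z\in\HH_d$ we define
\[
G_t(z)=(H_t-z)^{-1},\qquad g_t(z)=\Tr_nG_t(z),\qquad\gamma_t(z)=n\,\sE(h_t-z)^{-1}.
\]
Note that $g_t$ and $\gamma_t$ are not normalized by $1/n$. With $Y=\im z$, we use the norms
\[
|c|_z=\|Y^{-1/2}cY^{-1/2}\|,\qquad|p|_z^*=\|Y^{1/2}pY^{1/2}\|_1
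\]
on $M_d$, which are dual under $\Tr(pc)$. For $K>0$ we say that $(t,z)$ is \emph{$K$-regular} if $\im\gamma_t(z)\geqslant KY^{-1}$.

\begin{thm}\label{thm:local}
There is a universal constant $c_0$ such that, for every model of size $d$ and all $t\geqslant0$, $z\in\HH_d$ and $k\in\mathbb N$,
\[
\PP\big(|g_t(z)-\gamma_t(z)|_z^*\geqslant(2d)^{c_0}k\big)\leqslant7^{-k}.
\]
If $(t,z)$ is $K$-regular, then
\[
\big|\E\log|\det(H_t-z)|-n\log\Delta(h_t-z)\big|\leqslant(2d)^{c_0}/K.
\]
\end{thm}

We need some preparations. Up to a factor $2$, $|\cdot|_z$ is the infinitesimal Carath\'eodory metric of $\HH_d$. So holomorphic self-maps of $\HH_d$ do not expand it, and they do not expand the associated path metric $\dist$. This is the Schwarz--Pick lemma; see \cite{Har79}. If $\dist(z,z')\leqslant\delta$, integration along paths gives
\begin{equation}\label{eq:harnack}
e^{-\delta}\im z\leqslant\im z'\leqslant e^{\delta}\im z,\qquad|z'-z|_z\leqslant e^\delta-1.
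\end{equation}
Put $q(z)=Q(Y^{-1})=\sum_j\|Y^{-1/2}A_jY^{-1/2}\|_2^2$. This is a decreasing function of $Y$, and
\begin{equation}\label{eq:q}
|\eta(p)|_z\leqslant q(z)|p|_z^*,\qquad|Q(p)|\leqslant q(z)(|p|_z^*)^2.
\end{equation}
All these notions are invariant under a simultaneous congruence of $A_j$, $H_0$ and $z$ by an element of $GL_d(\CC)$. We may therefore normalize the imaginary part of one given point to be $1$.

We write $D$ for the complex derivative in $z$, and define $\nabla f$ by $Df[c]=\Tr(c\,\nabla f)$. Using the principal logarithm, let
\[
F_t(z)=-\Tr\log(i(H_t-z)),\qquad\Phi_t(z)=-n\,\tau_d\log(i(h_t-z)).
\]
Then $\nabla F_t=g_t$ and $\nabla\Phi_t=\gamma_t$, while $-\re F_t$ and $-\re\Phi_t$ are the two log-determinants in the theorem. For $0\leqslant u\leqslant t$, the characteristic is $\omega_{u,t}(z)=z+(t-u)\eta(\gamma_t(z))$. By (F4),
\begin{equation}\label{eq:flow}
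\gamma_u(\omega_{u,t}(z))=\gamma_t(z).
\end{equation}
Differentiation gives $\partial_t\gamma_t=D\gamma_t[\eta(\gamma_t)]$, and hence
\begin{equation}\label{eq:HJ}
\partial_t\omega_{u,t}=D\omega_{u,t}[\eta(\gamma_t)],\qquad\partial_t\Phi_t=\tfrac12Q(\gamma_t).
\end{equation}
In the second identity, both sides have the same gradient and vanish at $i\infty$.

If $(t,z)$ is $K$-regular, then so is each $(u,\omega_{u,t}(z))$, and
\begin{equation}\label{eq:intq}
\int_0^tq(\omega_{u,t}(z))\,du\leqslant d/K.
\end{equation}
Indeed, if $\im z=1$, then $\im\omega_{u,t}(z)\geqslant J_u:=1+K(t-u)\eta(1)$. So the integrand is at most $\Tr(J_u^{-2}\eta(1))=K^{-1}\partial_u\Tr J_u^{-1}$.

Our first lemma reduces an arbitrary point to a regular one.

\begin{lem}\label{lem:regular}
Let $0<K<n$, $t\geqslant0$ and $z=x+iY\in\HH_d$. There is a deterministic $z'=x+iY'$ with $Y'\geqslant Y$ such that $(t,z')$ is $K$-regular and
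\begin{gather*}
\Tr((Y'-Y)\im\gamma_t(z'))\leqslant Kd,\qquad|\gamma_t(z)-\gamma_t(z')|_z^*\leqslant6Kd,\\
|g_t(z)-\gamma_t(z)|_z^*\leqslant12Kd+7|g_t(z')-\gamma_t(z')|_{z'}^*.
\end{gather*}
\end{lem}

\begin{proof}
We may assume $Y=1$. The function $Y'\mapsto n\log\Delta(h_t-x-iY')-K\log\det Y'$ is at least $(n-K)\log\det Y'$, so it attains a minimum on $\{Y'\geqslant1\}$. At a minimum, its gradient $\im\gamma_t(z')-KY'^{-1}$ is positive semidefinite and orthogonal to $V=Y'-1$. This gives regularity and the first inequality.

Let $G,G'$ be the resolvents at $z,z'$ of either $H_t$ or $h_t$. Traces and $L^p$-norms refer to $\Tr$ in the first case and to $n\tau_d$ in the second. Put $S=V^{1/2}G'V^{1/2}$, and let $b$ be the trace of $\im S\geqslant0$. We claim that
\begin{equation}\label{eq:6b}
\|G-G'\|_1\leqslant6b.
\end{equation}
We have $G-G'=-iG'V^{1/2}(1+iS)^{-1}V^{1/2}G'$. Since $\im G'=G'Y'G'^*=G'^*Y'G'$, both $\|G'V^{1/2}\|_2^2$ and $\|V^{1/2}G'\|_2^2$ are at most $b$. The spectral subspace of $\im S$ for $[0,1/2]$ has codimension at most $2b$, and on it $\re(1+iS)\geqslant1/2$. So $(1+iS)^{-1}$ has norm at most $2$ on the image of this subspace, which has the same codimension. Hence $G-G'=E_1+E_2$, where $\|E_1\|_1\leqslant2b$ and the right support $f$ of $E_2$ has trace at most $2b$. As $\|G-G'\|\leqslant2$, we get $\|G-G'\|_1\leqslant\|(G-G')f\|_1+\|E_1(1-f)\|_1\leqslant6b$.

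For $h_t$ we have $b\leqslant Kd$, and for $H_t$ we have $b\leqslant Kd+|g_t(z')-\gamma_t(z')|^*_{z'}$. Partial traces contract $L^1$-norms, and $|\cdot|_z^*\leqslant|\cdot|_{z'}^*$. So \eqref{eq:6b} gives the remaining two inequalities.
\end{proof}

Next we split the error into two holomorphic functions,
\begin{equation}\label{eq:split}
R_t(z)=\frac12\int_0^tQ\big((g_u-\gamma_u)(\omega_{u,t}(z))\big)\,du,\qquad M_t=F_t-\Phi_t-R_t.
\end{equation}
At a fixed point, It\^o's formula reads $dF_u=-\Tr(G_u\,dH_u)+\frac12Q(g_u)\,du$. Together with \eqref{eq:flow} and \eqref{eq:HJ}, it shows that for fixed $(t,z)$, almost surely,
\begin{equation}\label{eq:mart}
M_t(z)=-\int_0^t\Tr\big(G_u(\omega_{u,t}(z))\,dH_u\big).
\end{equation}
Put $\mu_t=\nabla M_t$ and $p_t=\nabla R_t$, so that $g_t-\gamma_t=\mu_t+p_t$. With $\eps_0=1/(32d^3)$, let
\[
S(t,z_0)=\sup\big\{|\mu_t(z)|_z^*+|D\mu_t(z)[c]|_z^*:\ \dist(z,z_0)\leqslant\eps_0,\ |c|_z\leqslant1\big\}.
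\]
Let $e_d$ be the supremum of $\E|g_t(z)-\gamma_t(z)|_z^*$ over all models of size $d$ and all $t,z$. Since $\|Y^{1/2}G_t(z)Y^{1/2}\|\leqslant1$, and likewise for $h_t$, we always have $|g_t(z)-\gamma_t(z)|_z^*\leqslant2nd$. In particular $e_d\leqslant2nd$. We put
\[
\lambda=(1+e_{2d})^{1/2}.
\]

\begin{lem}\label{lem:mart}
If $(t,z_0)$ is $1$-regular, then $\E S(t,z_0)^2\leqslant C\lambda^2$.
\end{lem}

\begin{proof}
Assume $\im z_0=1$, and let $z,z'$ lie in the ball $\|z-z_0\|\leqslant1/2$. They are at distance at most $\log2$ from $z_0$. By \eqref{eq:harnack} and the Schwarz--Pick lemma for $\gamma_t$, both $(t,z)$ and $(t,z')$ are $\frac14$-regular. Write $\omega_u=\omega_{u,t}(z)$ and $\omega_u'=\omega_{u,t}(z')$, and define linear maps on $M_d$ by
\[
T_u(c)=\Tr_n\big(G_u(\omega_u)\,c\,G_u(\omega_u')^*\big),\qquad T_u^\circ(c)=n\,\sE\big((h_u-\omega_u)^{-1}c\,(h_u-\omega_u'^*)^{-1}\big).
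\]
Let $\TR$ be the trace of a linear map on $M_d$. Computing with matrix units, we find
\[
\TR(\eta T_u)=\sum_j\Tr\big(\Tr_d(A_jG_u(\omega_u))\,\Tr_d(A_jG_u(\omega_u'))^*\big).
\]
So \eqref{eq:mart} and It\^o's isometry give
\[
\mathcal K(z,z'):=\E\,M_t(z)\overline{M_t(z')}=\int_0^t\E\TR(\eta T_u)\,du.
\]
We are going to bound the imaginary part of $\mathcal K$.

Put $Y=\im\omega_u$ and $Y'=\im\omega_u'$, and let $\|Y^{-1/2}cY'^{-1/2}\|\leqslant1$. Consider the model of size $2d$ given by $A_j\oplus(-A_j)$ and $H_0\oplus(-H_0)$, at time $u$ and at the point
\[
\begin{pmatrix}\omega_u&c\\0&-\omega_u'^*\end{pmatrix},
\]
whose imaginary part is at least $\frac12(Y\oplus Y')$. The upper right corners of $g_u$ and $\gamma_u$ for this model are $-T_u(c)$ and $-T_u^\circ(c)$. This has two consequences.

First, $\E\|Y^{1/2}(T_u-T_u^\circ)(c)Y'^{1/2}\|\leqslant2e_{2d}$. As in \eqref{eq:q}, we have
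\[
\|Y^{-1/2}\eta(p)Y'^{-1/2}\|\leqslant\sqrt{q(\omega_u)q(\omega_u')}\,\|Y^{1/2}pY'^{1/2}\|.
\]
Computing $\TR$ in the basis $Y^{1/2}E_{ab}Y'^{1/2}$, where $E_{ab}$ are the matrix units, we obtain
\[
\E|\TR(\eta T_u)-\TR(\eta T_u^\circ)|\leqslant d^2e_{2d}\,(q(\omega_u)+q(\omega_u')).
\]
By \eqref{eq:intq}, the integral of this over $[0,t]$ is at most $8d^3e_{2d}$.

Secondly, \eqref{eq:flow} for the doubled model, between the times $0$ and $u$, gives $T_u^\circ(c)=T_0^\circ(c+u\,\eta(T_u^\circ(c)))$. Therefore $(1-u\eta T_0^\circ)(1+u\eta T_u^\circ)=1$. So the $d^2$ eigenvalues $\alpha_l$ of $\eta T_0^\circ$ satisfy $1-u\alpha_l\neq0$ for $0\leqslant u\leqslant t$, and
\[
\int_0^t\TR(\eta T_u^\circ)\,du=\sum_l\int_0^t\frac{\alpha_l\,du}{1-u\alpha_l}.
\]
Up to sign, the imaginary part of each term is the change of argument along a line segment which avoids $0$. It is at most $\pi$ in absolute value. Altogether,
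\[
|\im\mathcal K(z,z')|\leqslant\pi d^2+8d^3e_{2d}\leqslant C\lambda^2.
\]

Now let $\|z-z_0\|\leqslant1/4$ and $\|c\|\leqslant1$. The function $(\zeta,\zeta')\mapsto\mathcal K(z+\zeta c,z+\overline{\zeta'}c)$ is holomorphic on the bidisc of radius $1/4$. Its coefficient of $\zeta\zeta'$ is $\E|DM_t(z)[c]|^2$. Up to a universal factor, this coefficient is a Fourier coefficient of the imaginary part on the torus. Hence $\E\|\mu_t(z)\|_2^2\leqslant C\lambda^2$.

Finally, apply Cauchy's formula in the $d^2$ entries of $z$, on the torus of radius $1/(4d)$ around $z_0$. On the ball $\|z-z_0\|\leqslant1/(8d^3)$ it bounds $\|\mu_t(z)\|_2$ by $(1-1/(2d^2))^{-d^2}\leqslant2$ times the average of $\|\mu_t\|_2$ over the torus. One more Cauchy estimate bounds $D\mu_t$ on the ball of radius $1/(16d^3)$. By \eqref{eq:harnack}, this ball contains all $z$ with $\dist(z,z_0)\leqslant\eps_0$.
\end{proof}

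The remainder $R_t$ is controlled by a pathwise argument.

\begin{lem}\label{lem:stable}
There is a number $K$ with $1\leqslant K\leqslant C\lambda$ such that, for every model of size $d$ and every $K$-regular $(T,z_*)$,
\[
\PP\big(|g_T(z_*)-\gamma_T(z_*)|_{z_*}^*>C\lambda\big)\leqslant1/8.
\]
\end{lem}

\begin{proof}
Write $\omega_t=\omega_{t,T}(z_*)$, $q_t=q(\omega_t)$ and $S_t=S(t,\omega_t)$. By Lemma \ref{lem:mart} and \eqref{eq:intq}, $\E\int_0^Tq_tS_t^2\,dt\leqslant C\lambda^2/K$. So we can choose $K$ with $16d\lambda/\eps_0^2\leqslant K\leqslant C\lambda$ such that, with probability at least $7/8$,
\begin{equation}\label{eq:event}
\int_0^Tq_tS_t^2\,dt\leqslant\lambda/8,\qquad S_T\leqslant C\lambda.
\end{equation}
It suffices to show that \eqref{eq:event} implies $|p_T(z_*)|_{z_*}^*\leqslant\lambda$.

By \eqref{eq:HJ} and \eqref{eq:split}, $\partial_tR_t=\Tr(p_t\,\eta(\gamma_t))+\frac12Q(\mu_t+p_t)$. Take the gradient and use the symmetry of second derivatives. This gives
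\begin{equation}\label{eq:p}
\partial_tp_t=Dp_t[\eta(g_t)]+D\gamma_t[\eta(p_t)]+D\mu_t[\eta(\mu_t+p_t)],\qquad p_0=0.
\end{equation}
For $T'\leqslant T$, let $z_t$ solve $\dot z_t=-\eta(g_t(z_t))$ with $z_{T'}=\omega_{T'}$. The solution exists on $[0,T']$, because $\im z_t$ increases as $t$ decreases, so that $g_t(z_t)$ stays bounded. The number $\varrho(T')=\max_{t\leqslant T'}\dist(z_t,\omega_t)$ is continuous in $T'$, and $\varrho(0)=0$.

Suppose that $\varrho(T')\leqslant\eps_0$. Put $P(t)=|p_t(z_t)|^*_{z_t}$ and $v_t=|\eta(\mu_t(z_t)+p_t(z_t))|_{z_t}$. By \eqref{eq:harnack} and \eqref{eq:q}, we have $v_t\leqslant2q_t(S_t+P(t))$. Fix $t>0$, and for small $\delta>0$ consider the holomorphic self-map $\varphi(z)=z+\delta\eta(\gamma_t(z))$ of $\HH_d$. It satisfies
\begin{equation}\label{eq:step}
\varphi(\omega_t)=\omega_{t-\delta},\qquad\dist(\varphi(z_t),z_{t-\delta})\leqslant\delta v_t+o(\delta).
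\end{equation}
By the Schwarz--Pick lemma, $\dist(z_{t-\delta},\omega_{t-\delta})\leqslant\dist(z_t,\omega_t)+\delta v_t+o(\delta)$. Hence $\varrho(T')\leqslant\int_0^{T'}v_t\,dt$.

The transpose of $D\varphi$ is the map $p\mapsto p+\delta D\gamma_t[\eta(p)]$. Thus \eqref{eq:p} says that
\[
p_t(z_t)=D\varphi(z_t)^{\mathsf T}\,p_{t-\delta}(z_{t-\delta})+\delta\,D\mu_t[\eta(\mu_t+p_t)](z_t)+o(\delta).
\]
The dual form of the Schwarz--Pick lemma is $|D\varphi(z)^{\mathsf T}p|_z^*\leqslant|p|^*_{\varphi(z)}$. With \eqref{eq:step} and \eqref{eq:harnack}, it gives $P(t)\leqslant(1+\delta v_t)P(t-\delta)+\delta S_tv_t+o(\delta)$. So the Lipschitz function $P$ satisfies, almost everywhere,
\[
P'\leqslant v_t(S_t+P)\leqslant4q_t(S_t^2+P^2),\qquad P(0)=0.
\]
As long as $P\leqslant\lambda$, this gives $P\leqslant\lambda/2+4\lambda^2d/K<\lambda$. Hence $P\leqslant\lambda$ on all of $[0,T']$. By the Cauchy--Schwarz inequality,
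\[
\varrho(T')\leqslant2\int_0^{T}q_t(S_t+\lambda)\,dt\leqslant2\sqrt{\frac{\lambda d}{8K}}+\frac{2\lambda d}{K}\leqslant\frac{\eps_0}{2}.
\]
Thus $\varrho(T')\leqslant\eps_0$ implies $\varrho(T')\leqslant\eps_0/2$. By continuity this holds for $T'=T$, and then $P(T)\leqslant\lambda$ is the desired bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Let $K$ be as in Lemma \ref{lem:stable}. If $K<n$, we combine that lemma with Lemma \ref{lem:regular}. If $K\geqslant n$, we use the trivial bound $2nd$. In both cases there is $0<a\leqslant C\lambda$ such that
\begin{equation}\label{eq:weak}
\PP(|g_t(z)-\gamma_t(z)|_z^*>a)\leqslant1/8
\end{equation}
for all models of size $d$ and all $t,z$.

We improve this by the John--Nirenberg argument. Fix $t$ and $z$. Let $\Gamma_u$ be the value of $\gamma_{t-u}(z)$ in the model whose initial matrix is $H_u$. This is a continuous adapted process with $\Gamma_0=\gamma_t(z)$ and $\Gamma_t=g_t(z)$. Let $\rho$ be the first time at which $|\Gamma_u-\Gamma_0|_z^*=3a$. On the event $\rho\leqslant t$, the strong Markov property and \eqref{eq:weak} show that $|\Gamma_t-\Gamma_\rho|_z^*\leqslant a$ with conditional probability at least $7/8$. Hence
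\[
\tfrac78\,\PP(\rho\leqslant t)\leqslant\PP(|\Gamma_t-\Gamma_0|_z^*>a)\leqslant\tfrac18.
\]
Restarting at time $\rho$ and iterating, we get $\PP(|g_t(z)-\gamma_t(z)|_z^*\geqslant3ak)\leqslant7^{-k}$.

In particular $e_d\leqslant4a$. So there is a universal $c$ such that $1+e_d\leqslant(2d)^c(1+e_{2d})^{1/2}$ for all $d$. Iterating $J$ times gives
\[
1+e_d\leqslant(1+2^{J+1}nd)^{2^{-J}}\prod_{j=0}^{J-1}(2^{j+1}d)^{c2^{-j}}.
\]
As $J\to\infty$, the right side tends to $(4d)^{2c}$. Hence $\lambda\leqslant C$ and $a\leqslant C$, which proves the first assertion.

By \eqref{eq:mart}, $\E F_t(z)-\Phi_t(z)=\E R_t(z)$. At a $K$-regular point, this is at most $C/K$ in absolute value by \eqref{eq:q}, \eqref{eq:intq} and the first assertion.
\end{proof}

\section{Determinants of linear pencils}

From now on we apply Section 3 to $\widehat L$ at time $t=1/n$, with $H_0$ equal to the constant term of $\widehat L$. Then $H_t=\widehat L(\Xn)$ and $h_t=\widehat L(s)$, and we omit $t$ from the notation.

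\begin{thm}\label{thm:det}
Let $L$ be a full pencil of size $d$, and put
\[
\mathcal E_n(L)=\E\log|\det L(\Xn)|-n\log\Delta(L(s)).
\]
\begin{enumerate}
\item We have $\mathcal E_n(L)\leqslant C$ for $n\geqslant n_0$, where $C$ and $n_0$ depend only on $d$ and $m$.
\item We have $\mathcal E_n(L)\geqslant-C$ for $n\geqslant n_0$, where $C$ and $n_0$ depend on $L$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of (1)]
Apply Lemma \ref{lem:regular} with $K=1$ and $z=i\eps$. We get a $1$-regular point $iY$ with
\[
\Tr(Y\im\gamma(iY))\leqslant2d+\eps\Tr\im\gamma(iY)\leqslant14d+\eps\Tr\im\gamma(i\eps).
\]
Since $\widehat L(s)$ is injective, the right side is at most $15d$ if $\eps$ is small enough. The left side equals $n\,\tau_{2d}((1+h^2)^{-1})$ for $h=Y^{-1/2}\widehat L(s)Y^{-1/2}$. So for $n\geqslant n_0$, Lemma \ref{lem:plateau} gives
\[
n\log\Delta(\widehat L(s)-iY)\leqslant2n\log\Delta(L(s))+C.
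\]
We also have $|\det L(\Xn)|^2\leqslant|\det(\widehat L(\Xn)-iY)|$. Now apply the second assertion of Theorem \ref{thm:local}.
\end{proof}

The quantity $\mathcal E_n$ is additive over the diagonal blocks of a block triangular pencil. It vanishes for constant pencils, and it does not change when $L$ is multiplied by invertible scalar matrices. So for (2) we may assume that $L$ is irreducible and that, say, $A=A_1\neq0$. Constants may now depend on $L$, and $n$ is large. Define $y=y_n>0$ by
\[
n\,\tau_d\big(y^2(L(s)^*L(s)+y^2)^{-1}\big)=1.
\]
Then $ny^2\leqslant C$. For the rest of this section we write $L$ for $L(\Xn)$, we let $\sigma$ be its least singular value, and we put $N=\Tr y^2(L^*L+y^2)^{-1}$. Theorem \ref{thm:local} at $z=iy$ shows that $\E N^2\leqslant C$.

We shall use the Carbery--Wright inequality \cite{CW01}: a non-zero polynomial $P$ of degree at most $k$ in Gaussian variables satisfies $\PP(|P|\leqslant\delta\|P\|_{L^2})\leqslant Ck\delta^{1/k}$ with a universal $C$. The case of complex coefficients follows by taking real or imaginary parts.

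\begin{lem}\label{lem:wegner}
There is an event $\mathcal G$ with $\PP(\mathcal G^c)\leqslant Ce^{-cn}$ such that
\[
\PP(\mathcal G\cap\{\sigma\leqslant\eps y\})\leqslant C\eps^{1/5}\qquad\text{for all }0<\eps\leqslant1.
\]
\end{lem}

\begin{proof}
Consider the minimum, over unit vectors $\xi\in\CC^d$, of the least eigenvalues of $(L^*L+\xi\xi^*)^{1/2}$ and $(LL^*+\xi\xi^*)^{1/2}$. These eigenvalues are Lipschitz functions of $\xi$ and of $\Xn$ in operator norm, uniformly in $n$. By strong convergence with matrix coefficients \cite{HT05} and Lemma \ref{lem:irred}, the minimum converges almost surely to a positive number. So Gaussian concentration gives $c_1>0$ and an event $\mathcal G$ of the required probability on which
\begin{equation}\label{eq:good}
L^*L+\xi\xi^*\geqslant2c_1,\qquad LL^*+\xi\xi^*\geqslant2c_1\qquad\text{for all unit }\xi.
\end{equation}

Given $\Xn$, let $\psi,\chi\in\CC^d\otimes\CC^n$ be independent centered complex Gaussian vectors with covariances $(1+L^*L/y^2)^{-1}$ and $(1+LL^*/y^2)^{-1}$. Then $\E\|\psi\|^2=\E\|\chi\|^2=\E N\leqslant C$. The joint density of $(\Xn,\psi,\chi)$ is proportional to
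\begin{equation}\label{eq:joint}
\det(L^*L+y^2)^2\exp\Big(-\frac n2\sum_j\Tr X_j^2-\|\psi\|^2-\|\chi\|^2-\frac{\|L\psi\|^2+\|L^*\chi\|^2}{y^2}\Big).
\end{equation}
Define
\[
\Gamma(\psi,\chi)=\Tr_d(A\psi\chi^*)\in M_n,\qquad\Xi=\Gamma(\psi,\chi)+\Gamma(\psi,\chi)^*,\qquad B=A\otimes\Xi.
\]
The rank of $B$ is at most $k=2d^2$. We claim that, for $b\geqslant1$ and $x>0$,
\begin{equation}\label{eq:line}
\PP\big(\|\psi\|\leqslant b,\ \|\chi\|\leqslant b,\ y\|L^{-1}BL^{-1}\|_2\geqslant x\|L^{-1}\|_2\big)\leqslant Cb^3/x.
\end{equation}

To see this, condition on $\psi,\chi$ of norm at most $b$ with $\Xi\neq0$, on $X_2,\dots,X_m$, and on the component of $X_1$ orthogonal to $\Xi$. Then $L=L(\vartheta)=L(0)+\vartheta yB$ depends on one real parameter $\vartheta$. The function $\det(L^*L+y^2)=\pm\det(\widehat L-iy)$ is a polynomial in $\vartheta$ of degree at most $2k$. By \eqref{eq:joint}, the conditional density of $\vartheta$ is a non-negative polynomial of degree at most $4k$ times $e^{-\alpha(\vartheta-\vartheta_0)^2}$, where
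\[
0<\alpha=\tfrac12ny^2\|\Xi\|_2^2+\|B\psi\|^2+\|B^*\chi\|^2\leqslant Cb^6.
\]
All norms on the polynomials of degree at most $4k$ are equivalent. After an affine change of variable, this shows that the density is at most $C\sqrt\alpha\leqslant Cb^3$.

Write $L(\vartheta)^{-1}=P(\vartheta)/p(\vartheta)$, where the adjugate $P$ and the determinant $p$ have degree at most $k$. Suppose that $\vartheta$ is at distance at least $\delta$ from the complex zeros of the polynomials $p$ and $\|P\|_2^2$, of which there are at most $3k$. Then $|p'(\vartheta)|\leqslant k|p(\vartheta)|/\delta$. Also $\|P\|_2\leqslant2^k\|P(\vartheta)\|_2$ on $[\vartheta-\delta,\vartheta+\delta]$, so $\|P'(\vartheta)\|_2\leqslant C\|P(\vartheta)\|_2/\delta$ by Markov's inequality for polynomials. Since $\partial_\vartheta L^{-1}=-yL^{-1}BL^{-1}$, the last inequality in \eqref{eq:line} can hold only for $\vartheta$ in a set of Lebesgue measure at most $C/x$. This proves \eqref{eq:line}.

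Now fix $\Xn$ in $\mathcal G\cap\{0<\sigma\leqslant\eps y\}$. Choose orthonormal bases $(\psi_l)$ and $(\chi_l)$ of right and left singular vectors, with $L\psi_1=\sigma\chi_1$. For large $n$ we have $\sigma^2\leqslant c_1$. So by \eqref{eq:good}, the vectors $\psi_1$ and $\chi_1$, regarded as $n\times d$ matrices $U$ and $V$, have all singular values at least $\sqrt{c_1}$. Therefore $\Gamma(\psi_1,\chi_1)=UA^{\mathsf T}V^*$ satisfies $\|\Gamma(\psi_1,\chi_1)\|_2\geqslant c_1\|A\|_2$. Consider
\[
\Lambda=\chi_1^*B\psi_1=\Tr\big(\Xi\,\Gamma(\psi_1,\chi_1)\big).
\]
Let $a_l$ and $a_l'$ be the standardized Gaussian coordinates of $\psi$ and $\chi$ in these bases. Then $\Lambda$ is a linear combination of the orthonormal monomials $a_l\overline{a'_{l'}}$ and $\overline{a_l}a'_{l'}$. The coefficient of $\overline{a_1}a_1'$ is $y^2(\sigma^2+y^2)^{-1}\|\Gamma(\psi_1,\chi_1)\|_2^2\geqslant c$. By the Carbery--Wright inequality, $\PP(|\Lambda|\leqslant\delta\mid\Xn)\leqslant C\delta^{1/2}$. Furthermore,
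\[
\|L^{-1}BL^{-1}\|_2\geqslant|\psi_1^*L^{-1}BL^{-1}\chi_1|=|\Lambda|/\sigma^2,\qquad\|L^{-1}\|_2^2\leqslant2N/\sigma^2,
\]
where the second inequality uses $\sigma\leqslant y$. So if $|\Lambda|\geqslant\delta$ and $N\leqslant b^2$, the last inequality in \eqref{eq:line} holds with $x=\delta/(2\eps b)$. Altogether,
\[
\PP(\mathcal G\cap\{\sigma\leqslant\eps y\})\leqslant C\big(b^{-2}+\delta^{1/2}+b^4\eps/\delta\big).
\]
Take $b=\eps^{-1/10}$ and $\delta=\eps^{2/5}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:det}(2)]
By Lemma \ref{lem:irred}, applied to the pencil and to its adjoint, the point $iy$ is $c$-regular. So Theorem \ref{thm:local} gives
\[
\E\log\det(L^*L+y^2)\geqslant2n\log\Delta(L(s))-C.
\]
It remains to bound the expectation of $\Upsilon=\log\det(1+y^2(L^*L)^{-1})\geqslant0$. The singular values of $L$ above $y$ contribute at most $2N$ to $\Upsilon$, and there are at most $2N$ others. Thus $\Upsilon\leqslant CN(1+\log^+(y/\sigma))$. By Lemma \ref{lem:wegner} and the Cauchy--Schwarz inequality, $\E(\Upsilon1_{\mathcal G})\leqslant C$.

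On $\mathcal G^c$ a crude bound is enough. By (F1), there is $n_1$ such that the pencil is invertible at some Hermitian tuple of each size between $n_1$ and $2n_1$. Direct sums of these give, for every large $n$, a tuple of bounded norm at which the inverse of the pencil has bounded norm. With probability at least $e^{-Cn^3}$, all entries of $\Xn$ are within $c/n$ of those of this tuple, and then $|\det L|\geqslant e^{-Cn}$. Hence $\|\det L\|_{L^2}\geqslant e^{-Cn^3}$. As $\det L$ has degree at most $dn$, the Carbery--Wright inequality gives $\E(\log^-|\det L|)^2\leqslant Cn^6$. Since $\Upsilon\leqslant dn\log(\|L\|^2+1)+2\log^-|\det L|$, we get $\E\Upsilon^2\leqslant Cn^6$. So $\E(\Upsilon1_{\mathcal G^c})\to0$.
\end{proof}

\section{Trace and norm of unbounded rational functions}

We can now prove the main theorem. Fix $r=uL^{-1}v\neq0$, and write $r_n=r(\Xn)$ and $\sigma_k=\sigma_k(r_n)$. Constants may depend on $r$, and $n$ is large.

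\begin{proof}[Proof of the main theorem]
The pencil $L'=\left(\begin{smallmatrix}L&v\\u&0\end{smallmatrix}\right)$ is full, and $|\det L'|=|\det L|\,|\det r|$. The same identity holds for $\Delta$ by (F3). So (3) follows from Theorem \ref{thm:det}.

If $r(s)$ is bounded, then $s$ lies in the domain of $r$ by \cite[Theorem 1.2]{Miy22} and (F2). By \cite{Yin18}, all polynomials in $r_n$ and $r_n^*$ then converge almost surely in trace and in norm, which gives (1). So we assume that $r(s)$ is unbounded, and we take $\Theta$ and $\kappa$ from Lemma \ref{lem:tail}. Note that $\Theta(t)\leqslant Ct^{-1/\kappa}$ for all $t>0$.

\emph{The largest singular value.} The pencil $\widehat L-iY_t$ is full, and its size does not depend on $t$. Apply Theorem \ref{thm:det}(1) to this pencil and Theorem \ref{thm:det}(2) to $L$. By \eqref{eq:quotient},
\[
\E\log\det(1+r_n^*r_n/t^2)\leqslant n\,\tau\big(\log(1+|r(s)|^2/t^2)\big)+C=2n\int_t^\infty\Theta(x)\frac{dx}{x}+C
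\]
for all $t>0$. For $t=n^\kappa$ the right side is bounded. Hence
\begin{equation}\label{eq:top}
\E\log\big(1+n^{-2\kappa}\|r_n\|^2\big)\leqslant C,
\end{equation}
and so $\sigma_1=O_{\PP}(n^\kappa)$.

\emph{The other singular values.} Apply Theorem \ref{thm:local} to $\widehat L$ at $z=i(Y_t+\eps)$. The matrix $(Y_t+\eps)^{-1/2}w/\sqrt t$ is a contraction. Letting $\eps\downarrow0$ and using \eqref{eq:corner}, we see that each of the two random variables
\begin{equation}\label{eq:two}
\begin{gathered}
\Tr\theta_t(|r_n|)-n\Theta(t),\\
\Tr\big(t\,r_n(t^2+r_n^*r_n)^{-1}\big)-n\,\tau\big(t\,r(s)(t^2+r(s)^*r(s))^{-1}\big)
\end{gathered}
\end{equation}
exceeds $x$ in absolute value with probability at most $Ce^{-cx}$, uniformly in $n$ and $t$. The constants and the functions $\theta_t$ span a dense subspace of $C([0,\infty])$. So we recover from \eqref{eq:two} that the distribution of $|r_n|$ converges weakly, in probability, to that of $|r(s)|$.

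Take $t=b_1(n/k)^\kappa$, with $b_1$ so large that $n\Theta(t)\leqslant k/4$. The first inequality in \eqref{eq:count} gives
\[
\PP(\sigma_k>b_1(n/k)^\kappa)\leqslant Ce^{-ck},\qquad1\leqslant k\leqslant n.
\]
Next fix $\eps$ as in the proof of Lemma \ref{lem:tail}, so that $4\Theta(2t)-(1+\eps^2)\Theta(t)\geqslant c_2t^{-1/\kappa}$ for $t\geqslant t_0$. Take $t=b_2(n/k)^\kappa$, with $b_2$ so small that $c_2nt^{-1/\kappa}\geqslant6k$. We have $t\geqslant t_0$ if $k\leqslant c_3n$. The second inequality in \eqref{eq:count} then gives
\[
\PP(\sigma_k\leqslant\eps b_2(n/k)^\kappa)\leqslant Ce^{-ck},\qquad1\leqslant k\leqslant c_3n.
\]
We sum these bounds over $k\geqslant k_0$, where $k_0$ is a large constant. For $k<k_0$ we use $\sigma_{k_0}\leqslant\sigma_k\leqslant\sigma_1$ and \eqref{eq:top}. For $c_3n<k\leqslant n/2$, the lower bound follows from weak convergence, because $r(s)$ is injective. This proves the estimates on the singular values in (2).

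\emph{Schatten norms.} If $p\kappa<1$, then for $0<\delta<1/2$ we have
\[
\frac1n\sum_{k\leqslant\delta n}\sigma_k^p\leqslant CZ_n^p\,\delta^{1-p\kappa},
\]
and for large $n$ the remaining singular values are at most $Z_n\delta^{-\kappa}$. Together with weak convergence, this shows that $\tr_n|r_n|^p\to\tau(|r(s)|^p)$ in probability. If $p\kappa\geqslant1$, then $\tau(|r(s)|^p)=\infty$, and weak convergence alone gives $\tr_n|r_n|^p\to\infty$.

\emph{The trace.} Suppose that $\kappa<1$, which means that $r(s)\in L^1(\mathcal M)$. Put $t=n^\kappa$, and decompose
\[
r=t^2r(t^2+r^*r)^{-1}+r\,\theta_t(|r|).
\]
By \eqref{eq:two}, the first term contributes $O_{\PP}(t)$ to $\Tr r_n-n\tau(r(s))$. For the second term, \eqref{eq:top} and \eqref{eq:two} give
\[
|\Tr(r_n\theta_t(|r_n|))|\leqslant\|r_n\|\Tr\theta_t(|r_n|)=O_{\PP}(t),
\]
while
\[
n\,\big|\tau\big(r(s)\theta_t(|r(s)|)\big)\big|\leqslant nt\,\Theta(t)+n\,\tau\big(|r(s)|\,1_{(t,\infty)}(|r(s)|)\big)\leqslant Cnt^{1-1/\kappa}=Ct.
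\]
Dividing by $n$, we obtain $\tr_nr_n-\tau(r(s))=O_{\PP}(n^{\kappa-1})$. This completes the proof of (1) and (2).
\end{proof}

We close with two remarks on the limits of the theorem.

First, convergence in probability cannot be replaced by almost sure convergence. Let $r=(2-x_1)^{-1}$, so that $r(s)$ is integrable. By the Airy asymptotics at the spectral edge, $X_1^{(n)}$ has an eigenvalue within $1/n$ of $2$ with probability of order $n^{-1/3}$. If the matrices of different sizes are independent, this happens infinitely often, and then $\limsup_n\tr_n|r_n|\geqslant\tau(|r(s)|)+1$. Nor can GUE simply be replaced by GOE, since the commutator of two real symmetric matrices of odd size is never invertible.

Secondly, Theorem \ref{thm:local} and Theorem \ref{thm:det}(1) are uniform in the coefficients, but our proof of Theorem \ref{thm:det}(2) is not. The constant in Lemma \ref{lem:irred} may degenerate when an irreducible pencil approaches a reducible one. We do not know whether $|\mathcal E_n(L)|$ is bounded, for large $n$, in terms of $d$ and $m$ alone. Such a bound would allow the same method to treat rational functions whose coefficients depend on $n$.

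\end{document}
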